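# Conditional Variance Estimation with Long Memory in Either Errors or Predictors: A Short Proof and Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the small and large bandwidth limit theorem of Kulik and Wichelhaus for the residual-based kernel estimator of a conditional variance. The setting is linear regression with i.i.d. predictors and long memory linear errors, and no assumption is added to theirs. One orthogonality identity and Lindeberg's theorem reduce the estimator to a Gaussian term and the first two sample moments of the errors. The reduction reveals a cross term missing from the stated large bandwidth limit. The argument also covers their companion theorem on i.i.d. errors. For long memory predictors we show that this theorem is false as stated, and we give a necessary and sufficient condition for its conclusion.

## 1 Introduction

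Suppose that the observations follow the heteroscedastic linear model

$$Y_i=\beta_0+\beta_1X_i+\sigma(X_i)\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Let $\hat\beta_0,\hat\beta_1$ be the least squares estimators. Given a point $x$, a kernel $K$ and a bandwidth $h$, the conditional variance is estimated by

$$\hat\sigma^2(x)=\frac{\sum_{i=1}^nW_i(Y_i-\hat\beta_0-\hat\beta_1X_i)^2}{\sum_{i=1}^nW_i},\qquad W_i=\frac1hK\Big(\frac{x-X_i}{h}\Big). \tag{1.2}$$

The same formula with the true coefficients defines the *oracle* estimator $\hat\sigma^2_{\rm oracle}(x)$.

For weakly dependent data, fitting the mean has no first order effect on variance estimation; see Fan and Yao (1998). Under long memory, the limit of a kernel smoother depends on the size of the bandwidth, as Csörgő and Mielniczuk (1999) showed for the conditional mean. Guo and Koul (2008) obtained large bandwidth limits for a variant of (1.2) with Gaussian long memory predictors. Both bandwidth regimes for (1.2) were treated by Kulik and Wichelhaus (2012), henceforth KW. A nonparametric mean is studied in Kulik and Wichelhaus (2011). All our comments on KW refer to the version dated 11 October 2011.

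Our purpose is to simplify the proof of the main result of KW, their Theorem 3.6 on long memory errors, together with their Theorem 3.5 on i.i.d. errors. Their argument rests on martingale decompositions and the martingale central limit theorem. It treats the residuals through a double sum, whose variance requires mixed fourth moments of the errors. It also needs a separate limit theorem for the slope and, for dependent predictors, Hermite expansions and an empirical process approximation.

None of these steps is needed. In both theorems, one of the sequences $(X_i)$, $(\varepsilon_i)$ is i.i.d. This makes the summands of the remainder terms orthogonal. It also makes the summands of the Gaussian term independent once we condition on the other sequence. The reduction to the sample moments of the errors therefore uses nothing about their memory beyond ergodicity. The classical limit theorem for these two moments is applied once, in the last step.

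Two ingredients come from earlier work. Guo and Koul (2008, (2.1) and (3.3)) centre functions of the predictors to reduce their estimator to the same two moments. Longla and Peligrad (2018) apply Lindeberg's theorem conditionally to kernel averages of an ergodic sequence.

Two statements of KW have to be corrected.

* Their large bandwidth limit lacks a cross term. Theorem 3.4 below has their hypotheses, rates and bandwidth ranges, with the term restored (Remark 3.5).
* With i.i.d. errors and long memory predictors, their central limit theorem can fail under their hypotheses (see the Appendix). Theorem 3.3 proves it with a random centring and determines exactly when the centring can be dropped. For i.i.d. predictors their statement is proved unchanged.

As in those two theorems of KW, simultaneous long memory in errors and predictors is not considered. Section 2 lists the assumptions, Section 3 the results and Section 4 the proofs.

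## 2 Preliminaries

A bar denotes an average over $i=1,\dots,n$, and under a bar $\sigma$ stands for $\sigma(X_i)$. For example, $\overline{W\sigma\varepsilon}=n^{-1}\sum_iW_i\sigma(X_i)\varepsilon_i$. We put $\xi_i=\varepsilon_i^2-1$ and $\mu=\mathrm EX_1$. For positive, possibly random $r_n$, the symbol $o_P(r_n)$ means $r_no_P(1)$, and likewise for $O_P$. The constant $C$ may change from line to line.

### 2.1 Predictors and errors

The sequences $(X_i)$ and $(\varepsilon_i)$ are always independent of each other. There are two models for the predictors.

**(P1)** The $X_i$ are i.i.d. with variance one.

**(P2)** $X_i=Z_i\varphi(U_i)$ and $U_i=\sum_{k\ge1}\tilde c_k\zeta_{i-k}$, where the pairs $(\zeta_i,Z_i)$ are i.i.d. and $\zeta_i$, $U_i$ are standard normal. The correlations of $(U_i)$ are $\rho_j=j^{-\alpha_U}L(j)$, with $0<\alpha_U<1$ and $L$ slowly varying. Both $Z_1$ and $\varphi(U_1)$ are square integrable.

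Model (P2) includes centred $Z_i$ as well as $Z_i\equiv1$. Under (P2), $\mathcal F_i$ denotes the $\sigma$-field generated by $(\zeta_j,Z_j)$, $j\le i$. In both models $(X_i)$ is stationary and ergodic.

The errors always satisfy (E0). Conditions (E1) and (E2) describe two special cases of it.

**(E0)** $(\varepsilon_i)$ is stationary and ergodic, with $\mathrm E\varepsilon_1=0$, $\mathrm E\varepsilon_1^2=1$ and $\mathrm E\varepsilon_1^4<\infty$.

**(E1)** The $\varepsilon_i$ are i.i.d.

**(E2)** $\varepsilon_i=\sum_{k\ge0}c_k\eta_{i-k}$, where the $\eta_i$ are i.i.d. and centred, $\mathrm E\eta_1^4<\infty$, and $c_k\sim C_0k^{-(1+\alpha)/2}$ with $C_0\ne0$ and $0<\alpha<1$.

### 2.2 Kernel, bandwidth and smoothness

The kernel is a bounded symmetric probability density with bounded support. The following conditions are in force throughout.

**(D1)** $X_1$ has a density $f$. Both $f$ and $\sigma$ are $C^2$ near $x$, and $f(x)>0$.

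**(D2)** $\sigma>0$ and $\mathrm E\sigma^4(X_1)<\infty$.

**(D3)** $nh\to\infty$ and $nh^5\to0$.

The Hermite conditions (J1)–(J2) of KW are not required. The next condition is used only in the last sentence of Theorem 3.3. Examples are given in the Appendix.

**(S)** For some $d\ge1$, $X_i$ has a conditional density $p_i$ given $\mathcal F_{i-d}$, and $\mathrm E|p_i(x+t)-p_i(x-t)|\le Ct$ for all small $t>0$.

### 2.3 Sample moments of long memory linear processes

Under (E2) we have $\xi_i=Q_i+R_i$, where

$$Q_i=2\sum_{k<l}c_kc_l\eta_{i-k}\eta_{i-l},\qquad R_i=\sum_kc_k^2(\eta_{i-k}^2-\mathrm E\eta_1^2).$$

Minkowski's inequality gives $\|\bar R\|_2\le Cn^{-1/2}$. Put $\gamma_j=\sum_k|c_kc_{k+j}|=O(j^{-\alpha})$. The lag $j$ covariances of $(\varepsilon_i)$ and $(Q_i)$ are bounded in modulus by $C\gamma_j$ and $C\gamma_j^2$, respectively. Hence

$$\mathrm E\bar\varepsilon^{\,2}\le Cn^{-\alpha},\qquad \mathrm E\bar\xi^{\,2}\le\frac Cn\sum_{j=1}^nj^{-2\alpha}. \tag{2.1}$$

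For $\alpha<1/2$ we quote the classical limit theorem of Davydov (1970) and Surgailis (1982), in the joint form given by Bai and Taqqu (2013, Theorem 3.4):

$$(n^{\alpha/2}\bar\varepsilon,\ n^\alpha\bar Q)\xrightarrow{d}(C_1\mathcal Z_1,\ C_2\mathcal Z_2).$$

Here $C_1,C_2>0$ are the limits of the standard deviations of the two components. The limit variables are Wiener–Itô integrals with respect to a single Brownian motion $\mathbb B$,

$$\mathcal Z_m=A_m\int_{\mathbb R^m}\int_0^1\prod_{j=1}^m(s-y_j)_+^{-(1+\alpha)/2}\,ds\ \mathbb B(dy_1)\cdots\mathbb B(dy_m),$$

with $A_m>0$ chosen to give unit variance. Thus $\mathcal Z_1$ is standard normal and $\mathcal Z_2$ is a Rosenblatt variable. Since $n^\alpha\bar R\to0$ in $L^2$, we have $C_2^2=\lim n^{2\alpha}\operatorname{Var}\bar\xi$ and

$$(n^{\alpha/2}\bar\varepsilon,\ n^\alpha\bar\xi)\xrightarrow{d}(C_1\mathcal Z_1,\ C_2\mathcal Z_2). \tag{2.2}$$

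The marginals of (2.2), with the same constants, are quoted in KW as (2.7) and (2.11). The joint form is needed to specify the law of their limit.

## 3 Results

### 3.1 The oracle estimator

Define the conditional bias and the asymptotic variance by

$$B_n=\frac{\overline{W\sigma^2}}{\overline W}-\sigma^2(x),\qquad v(x)=\sigma^4(x)\,\mathrm E\xi_1^2\int K^2 .$$

**Proposition 3.1.** *Let (D1)–(D3) hold, together with either (P1)+(E0) or (P2)+(E1). Then*

$$\hat\sigma^2_{\rm oracle}(x)-\sigma^2(x)=B_n+\frac{G_n}{\sqrt{nhf(x)}}+\sigma^2(x)\bar\xi+o_P\big((nh)^{-1/2}+|\bar\xi|\big), \tag{3.1}$$

*where $G_n\xrightarrow{d}\mathcal N(0,v(x))$. Under (E1), moreover, $\mathrm E[e^{\mathrm itG_n}\mid X_1,\dots,X_n]\to e^{-t^2v(x)/2}$ in probability for each real $t$.*

### 3.2 The non-oracle estimator

Let $\ell$ be the best affine approximation to $\sigma$ in $L^2(f)$:

$$\ell(y)=\ell_0+\ell_1(y-\mu),\qquad \ell_0=\mathrm E\sigma(X_1),\qquad \ell_1=\frac{\mathrm E[\sigma(X_1)(X_1-\mu)]}{\operatorname{Var}X_1}.$$

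**Proposition 3.2.** *Under the hypotheses of Proposition 3.1,*

$$\hat\sigma^2(x)-\hat\sigma^2_{\rm oracle}(x)=\{\ell^2(x)-2\sigma(x)\ell(x)\}\,\bar\varepsilon^{\,2}+o_P\big((nh)^{-1/2}+\bar\varepsilon^{\,2}\big). \tag{3.2}$$

**Theorem 3.3** (i.i.d. errors). *Let (D1)–(D3) and (E1) hold. Under (P1),*

$$\sqrt{nhf(x)}\,\{\hat\sigma^2(x)-\sigma^2(x)\}\xrightarrow{d}\mathcal N(0,v(x)). \tag{3.3}$$

*Under (P2), this convergence holds with the centring $\sigma^2(x)+B_n$, and (3.3) itself holds if and only if*

$$\sqrt{nh}\,B_n\xrightarrow{P}0. \tag{3.4}$$

*Each of the following is sufficient for (3.4): $nh^3\to0$; $\sigma'(x)=0$; condition (S).*

**Theorem 3.4** (long memory errors). *Let (D1)–(D3), (P1) and (E2) hold.*

* *When $hn^{1-2\alpha}\to0$, the normal limit (3.3) is valid.*
* *When $hn^{1-2\alpha}\to\infty$,*

$$n^\alpha\{\hat\sigma^2(x)-\sigma^2(x)\}\xrightarrow{d}C_2\sigma^2(x)\mathcal Z_2+C_1^2\{\ell^2(x)-2\sigma(x)\ell(x)\}\mathcal Z_1^2 . \tag{3.5}$$

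**Remark 3.5.** Formula (3.4) of KW has $\ell_0^2+\ell_1^2(x-\mu)^2$ where (3.5) has $\ell^2(x)$. The formulas agree if $\ell_1(x-\mu)=0$. Otherwise their means differ by $2C_1^2\ell_0\ell_1(x-\mu)\ne0$, whatever joint law is assigned to the variables in KW. The term is lost in the proof of their Lemma 5.4, where $\overline{W(X-\bar X)}$ is treated as negligible. Its limit is in fact $(x-\mu)f(x)$. The complete square does appear in Guo and Koul (2008, (3.3)).

As a check, let $\sigma$ be affine on the support of $f$. Then the limit in (3.5) is $\sigma^2(x)(C_2\mathcal Z_2-C_1^2\mathcal Z_1^2)$. By (2.2), this is $\sigma^2(x)$ times the corresponding limit for the sample variance of the errors.

**Remark 3.6.** Theorem 3.5 of KW asserts (3.3) under (P2), (E1) and (J1)–(J2). Its proof bounds the expected modulus of $\overline W B_n$ by $O(h^2)$. Condition (D1) gives this bound only for the modulus of the expectation. The example in the Appendix shows that the gap cannot be closed under those hypotheses.

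## 4 Proofs

The paragraphs marked (P2) are not needed for Theorem 3.4.

### 4.1 Density estimation

We have $0\le W_i\le C/h$, and $W_i=0$ unless $|X_i-x|\le Ch$. For $g$ continuous at $x$, a change of variables gives

$$\mathrm E[W_1g(X_1)]\to f(x)g(x),\qquad h\,\mathrm EW_1^2\to f(x)\int K^2. \tag{4.1}$$

**Lemma 4.1.** *Under (P1) or (P2), $\overline W\to f(x)$ and $h\overline{W^2}\to f(x)\int K^2$ in probability.*

*Proof.* Both averages have the form $\overline{g_n(X)}$, where $0\le g_n\le C/h$ and $\mathrm Eg_n(X_1)$ tends to the claimed limit. Hence $\mathrm Eg_n^2(X_1)\le C/h$. Under (P1), Chebyshev's inequality finishes the proof.

*Case (P2).* Put $\psi_n(u)=\mathrm Eg_n(Z_1\varphi(u))$, so that $\psi_n(U_i)=\mathrm E[g_n(X_i)\mid\mathcal F_{i-1}]$. The differences $g_n(X_i)-\psi_n(U_i)$ are orthogonal, and their average is $O_P((nh)^{-1/2})$. Replacing $\psi_n$ by $\tilde\psi_n(u)=\psi_n(u)1\{u^2\le4\log n\}$ costs at most $C/(hn^2)$ in $L^1$. It remains to show that the variance of $\overline{\tilde\psi_n(U)}$ tends to zero.

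We compare normal densities, in the spirit of Berman (1964). Let $|\rho|\le1/2$, $n\ge3$ and $u^2,w^2\le4\log n$. At $(u,w)$, the logarithm of the ratio of the standard bivariate normal densities with correlations $\rho$ and $0$ is

$$-\tfrac12\log(1-\rho^2)+\frac{2\rho uw-\rho^2(u^2+w^2)}{2(1-\rho^2)}\le|\rho|+\frac{|\rho|}2(u^2+w^2)\le5|\rho|\log n .$$

For all but finitely many $j$ we have $|\rho_j|\le\alpha_U/10$. Since $\tilde\psi_n\ge0$, at these lags

$$\operatorname{Cov}\big(\tilde\psi_n(U_0),\tilde\psi_n(U_j)\big)\le(n^{5|\rho_j|}-1)\big(\mathrm E\tilde\psi_n(U_0)\big)^2\le C|\rho_j|n^{\alpha_U/2}\log n .$$

At the other lags the covariance is at most $C/h$. As $\rho_j=O(j^{-3\alpha_U/4})$, the variance of the average is $O\big((nh)^{-1}+n^{-\alpha_U/4}\log n\big)$, which tends to zero. $\square$

In particular, the denominator in (1.2) is positive with probability tending to one.

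### 4.2 Decomposition of weighted sums

**Lemma 4.2.** *Let the hypotheses of Proposition 3.1 hold. Let $(a_i)$ be $(\varepsilon_i)$ or $(\xi_i)$, and let $V_i=g(X_i)$. If $\mathrm EV_1^2<\infty$, where $g$ may depend on $n$, then*

$$\mathrm E\big(\overline{Va}-\bar a\,\mathrm EV_1\big)^2=n^{-1}\operatorname{Var}(V_1)\,\mathrm Ea_1^2. \tag{4.2}$$

*If $g$ is fixed and $\mathrm E|V_1|^{4/3}<\infty$, then*

$$\overline{Va}=\bar a\,\mathrm EV_1+O_P(n^{-1/4}). \tag{4.3}$$

*Proof.* The inner product of $(V_i-\mathrm EV_1)a_i$ and $(V_j-\mathrm EV_1)a_j$ is $\operatorname{Cov}(V_i,V_j)\,\mathrm E[a_ia_j]$. For $i\ne j$ one factor vanishes, because one of the two sequences is i.i.d. This proves (4.2).

For (4.3), write $V_i=V_i'+V_i''$ with $V_i'=V_i1\{|V_i|\le n^{3/4}\}$. Then $\mathrm E(V_1')^2\le Cn^{1/2}$ and $\mathrm E|V_1''|\le Cn^{-1/4}$. Apply (4.2) to $V'$. The error contributed by $V''$ has $L^1$ norm at most $2\,\mathrm E|a_1|\,\mathrm E|V_1''|$. $\square$

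### 4.3 Proof of Propositions 3.1 and 3.2

*Proof of Proposition 3.1.* Put

$$G_n=\frac1{\sqrt n}\sum_{i=1}^nb_i\xi_i,\qquad b_i=\sigma^2(x)\sqrt{h/f(x)}\,(W_i-\mathrm EW_1).$$

Then $|b_i|\le Ch^{-1/2}$. By (4.1) and Lemma 4.1, both $\mathrm Eb_1^2$ and $\overline{b^2}$ converge to $\sigma^4(x)\int K^2$, the latter in probability.

Condition on the predictors if (E1) holds, and on the errors otherwise. The summands of $G_n$ are then independent and centred. The conditional variance of $G_n$ is $\overline{b^2}\,\mathrm E\xi_1^2$ in the first case and $\overline{\xi^2}\,\mathrm Eb_1^2$ in the second. Both tend to $v(x)$ in probability, the second by the ergodic theorem. For $\delta>0$, the conditional Lindeberg sum has expectation

$$\mathrm E\big[b_1^2\xi_1^2\,1\{|b_1\xi_1|>\delta\sqrt n\}\big]\le\mathrm Eb_1^2\ \mathrm E\big[\xi_1^2\,1\{|\xi_1|>\delta\sqrt{nh}/C\}\big]\to0 .$$

Every subsequence therefore has a further subsequence along which the conditional variance and the Lindeberg sums, for all rational $\delta>0$, converge almost surely. Lindeberg's theorem applies along it. Thus the conditional characteristic function of $G_n$ tends to $e^{-t^2v(x)/2}$ in probability. Taking expectations gives $G_n\xrightarrow{d}\mathcal N(0,v(x))$.

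By definition, $\hat\sigma^2_{\rm oracle}(x)-\sigma^2(x)=B_n+\overline{W\sigma^2\xi}/\overline W$. Let $V_i=W_i\{\sigma^2(X_i)-\sigma^2(x)\}$. We have the identity

$$\overline{W\sigma^2\xi}=\frac{f(x)\,G_n}{\sqrt{nhf(x)}}+\sigma^2(x)\,\bar\xi\,\mathrm EW_1+\overline{V\xi}.$$

Since $|V_i|\le ChW_i$, both $\mathrm EV_1$ and $\mathrm EV_1^2$ are $O(h)$. So (4.2) gives $\overline{V\xi}=O(h)\bar\xi+O_P(\sqrt{h/n})$. Dividing by $\overline W=f(x)+o_P(1)$ proves (3.1). $\square$

*Proof of Proposition 3.2.* Put $r_n=|\bar\varepsilon|+(nh)^{-1/4}$. Since $h\to0$ and $nh\to\infty$, both $n^{-1/4}$ and $(nh)^{-1/2}$ are $o(r_n)$.

Let $D=\hat\beta_1-\beta_1$, and let $\Delta(y)=\hat\beta_0-\beta_0+Dy$ be the error of the fitted line. The least squares formulas read

$$D=\frac{\overline{X\sigma\varepsilon}-\bar X\,\overline{\sigma\varepsilon}}{\overline{X^2}-\bar X^2},\qquad \Delta(x)=\overline{\sigma\varepsilon}+D(x-\bar X).$$

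By Hölder's inequality,

$$\mathrm E|X_1\sigma(X_1)|^{4/3}\le(\mathrm EX_1^2)^{2/3}\big(\mathrm E\sigma^4(X_1)\big)^{1/3}<\infty .$$

Apply (4.3) to $\overline{X\sigma\varepsilon}$ and $\overline{\sigma\varepsilon}$, and the ergodic theorem to $\bar X$ and $\overline{X^2}$. This gives

$$D=\ell_1\bar\varepsilon+o_P(r_n),\qquad \Delta(x)=\ell(x)\bar\varepsilon+o_P(r_n). \tag{4.4}$$

The $i$th residual is $\sigma(X_i)\varepsilon_i-\Delta_i$, where $\Delta_i=\Delta(x)+D(X_i-x)$. Therefore

$$\hat\sigma^2(x)-\hat\sigma^2_{\rm oracle}(x)=\frac{\overline{W\Delta^2}}{\overline W}-2\Delta(x)\frac{\overline{W\sigma\varepsilon}}{\overline W}-2D\,\frac{\overline{W(X-x)\sigma\varepsilon}}{\overline W}. \tag{4.5}$$

Whenever $W_i\ne0$ we have $|\Delta_i-\Delta(x)|\le Ch|D|$. By (4.4), the first term of (4.5) is thus $\ell^2(x)\bar\varepsilon^{\,2}+o_P(r_n^2)$.

For $g$ continuous at $x$, (4.1) and (4.2) give

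$$\overline{Wg(X)\varepsilon}=\{f(x)g(x)+o(1)\}\bar\varepsilon+O_P\big((nh)^{-1/2}\big)=f(x)g(x)\bar\varepsilon+o_P(r_n).$$

Taking $g=\sigma$ shows that the second term of (4.5) is $-2\sigma(x)\ell(x)\bar\varepsilon^{\,2}+o_P(r_n^2)$. Taking $g(y)=(y-x)\sigma(y)$ shows that the third is $o_P(r_n^2)$. Since $r_n^2\le2\bar\varepsilon^{\,2}+2(nh)^{-1/2}$, this proves (3.2). $\square$

### 4.4 Proof of Theorems 3.3 and 3.4

*The bias.* Let $T_i=W_i(X_i-x)$, so that $\mathrm ET_1^2=O(h)$. Taylor's formula gives

$$B_n=(\sigma^2)'(x)\,\bar T/\overline W+O(h^2). \tag{4.6}$$

As $K$ is symmetric, $\mathrm ET_1=h\int uK(u)f(x+hu)\,du=O(h^2)$. Under (P1), Chebyshev's inequality yields $\bar T=O_P(h^2+\sqrt{h/n})$. Hence $\sqrt{nh}\,B_n=O_P(\sqrt{nh^5}+h)$, and (3.4) holds.

*Case (P2).* Since $|\bar T|\le Ch\overline W$, (4.6) implies (3.4) if $nh^3\to0$ or $\sigma'(x)=0$. For (S) we use conditional densities, as in Wu and Mielniczuk (2002). Let $m_i=\mathrm E[T_i\mid\mathcal F_{i-d}]$. The centred variables $T_i-m_i$ have variance $O(h)$ and are uncorrelated at lags $d$ and above. So, whenever the conditional densities $p_i$ exist,

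$$\bar T=\bar m+O_P(\sqrt{h/n}),\qquad m_i=h\int_0^\infty uK(u)\{p_i(x+hu)-p_i(x-hu)\}\,du. \tag{4.7}$$

Under (S) we have $\mathrm E|m_i|=O(h^2)$, and (3.4) follows as before.

*Proof of Theorem 3.3.* Under (E1), both $\bar\varepsilon$ and $\bar\xi$ are $O_P(n^{-1/2})$. Adding (3.1) and (3.2) gives

$$\sqrt{nhf(x)}\,\{\hat\sigma^2(x)-\sigma^2(x)\}=\sqrt{nhf(x)}\,B_n+G_n+o_P(1).$$

This is the limit theorem with random centring. Because $B_n$ is a function of the predictors, the characteristic function of the left side is

$$e^{-t^2v(x)/2}\ \mathrm E\exp\big(\mathrm it\sqrt{nhf(x)}\,B_n\big)+o(1).$$

So (3.3) and (3.4) are equivalent. Condition (3.4) was verified above in each of the stated cases. $\square$

*Proof of Theorem 3.4.* Under (P1), relations (3.1), (3.2) and (3.4) give

$$\hat\sigma^2(x)-\sigma^2(x)=\frac{G_n}{\sqrt{nhf(x)}}+\sigma^2(x)\bar\xi+\{\ell^2(x)-2\sigma(x)\ell(x)\}\bar\varepsilon^{\,2}+o_P\big((nh)^{-1/2}+|\bar\xi|+\bar\varepsilon^{\,2}\big). \tag{4.8}$$

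Suppose that $hn^{1-2\alpha}\to0$. By (2.1),

$$nh\,(\bar\xi^{\,2}+\bar\varepsilon^{\,4})=O_P(hn^{1-2\alpha}+h\log n)=o_P(1),$$

since $h=o(n^{-1/5})$. This holds for every $\alpha\in(0,1)$, including $\alpha=1/2$. Only the first term of (4.8) survives, and (3.3) follows.

Suppose that $hn^{1-2\alpha}\to\infty$. Then $\alpha<1/2$ and $n^\alpha(nh)^{-1/2}\to0$. Multiply (4.8) by $n^\alpha$. By (2.2) and the continuous mapping theorem, we obtain (3.5). $\square$

## Appendix

### Assumption (S)

Write $\phi$ for the standard normal density. Given $\mathcal F_0$, the factors $Z_d$ and $\varphi(U_d)$ are independent. Both are nonzero almost surely, because $X_d$ has a density. Suppose that one factor has a conditional density $g$, differentiable away from zero, and that the other has conditional law $\nu$. Then

$$p_d(y)=\int g(y/z)\,|z|^{-1}\nu(dz).$$

The $y$-derivative of the integrand is bounded in modulus by $\Gamma/y^2$, where $\Gamma=\sup_{s\ne0}s^2|g'(s)|$. Hence (S) holds at every $x\ne0$ if $\mathrm E\Gamma<\infty$.

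Choose $d\ge2$ with $\tilde c_{d-1}\ne0$. Given $\mathcal F_0$, the variable $U_d$ has a normal density $\pi$, with a fixed positive variance and a Gaussian mean $M$. Condition (S) holds in the following cases.

* *$Z_1$ is standard normal, and $\varphi$ and $x$ are arbitrary.* Take $g=\phi$. At $x=0$, use that $p_d$ is even.
* *$\varphi(u)$ is a multiple of $u$ or of $e^u$, $Z_1$ is arbitrary, and $x\ne0$.* Up to scaling, $g(s)=\pi(s)$ or $g(s)=\pi(\log s)s^{-1}1\{s>0\}$. These give $\Gamma\le C(1+M^2)$ and $\Gamma\le C$, respectively.
* *$Z_1\equiv1$, and $\varphi$ is strictly monotone with an inverse that is $C^2$ near $x$.* Then $p_d=(\pi\circ\varphi^{-1})\,|(\varphi^{-1})'|$ is Lipschitz near $x$, with a nonrandom constant.

### A counterexample under (P2)

Let $H_m$ be the Hermite polynomials and put $J_m(y)=\mathrm E[H_m(U_1)1\{\varphi(U_1)\le y\}]$. Let $q$ be the least $m\ge1$ with $J_m\not\equiv0$. Condition (J1) of KW requires $J_q'$ to be bounded and uniformly continuous. Their condition (J2) requires $f_Z(x/\varphi(U_1))/\varphi(U_1)$ to be square integrable, where $f_Z$ is the density of $Z_1$.

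We construct a model that satisfies all hypotheses of their Theorem 3.5, but in which $\sqrt{nh}\,\{\hat\sigma^2(x)-\sigma^2(x)\}$ is not bounded in probability.

*The model.* Take i.i.d. standard normal errors, a continuous kernel and $h=n^{-1/4}$. Let $(U_i)$ be a Gaussian FARIMA sequence with $\alpha_U=1/10$. Put $z_0=\sqrt{3/2}$, and let the $Z_i$ be independent of $(\zeta_i)$ and uniform on $(-\sqrt3,-z_0)\cup(0,z_0)$. They are centred with variance one.

Choose $0<u_1<u_2$ with $\mathrm P(|U_1|\le u_1)=\mathrm P(u_1<|U_1|\le u_2)=1/3$, and put

$$\varphi(u)=\begin{cases}c,&|u|\le u_1,\\ -c,&u_1<|u|\le u_2,\\ c\,\operatorname{sgn}(u)\big(2+\sqrt{|u|-u_2}\big),&|u|>u_2,\end{cases}$$

where $c>0$ makes $\operatorname{Var}\varphi(U_1)=1$. Finally, let $x=cz_0$ and $\sigma^2(y)=2+\sin(y-x)$.

*The hypotheses hold.* The law of $\varphi(U_1)$ is symmetric, $|\varphi|\ge c$, and $|Z_1|$ is uniform on $(0,\sqrt3)$. Hence $f$ is a positive constant on $(-\sqrt3c,\sqrt3c)$, an interval containing $x$. Conditions (D1)–(D3) follow. Sets symmetric about zero contribute nothing to $J_1$, so

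$$J_1(y)=-\phi\big(u_2+(|y|/c-2)_+^2\big).$$

Thus $q=1$, and $J_1'$ is continuous and vanishes at infinity. This gives (J1). The variable in (J2) is bounded.

*The conclusion fails.* With $d=1$ we have $p_i(y)=f_Z(y/\varphi(U_i))/|\varphi(U_i)|$. For $0<t<c(\sqrt3-z_0)$, the three cases in the definition of $\varphi$ give

$$p_i(x+t)-p_i(x-t)=\frac{\chi(U_i)}{\sqrt3\,c},\qquad \chi(u)=1\{u_1<|u|\le u_2\}-1\{|u|\le u_1\}.$$

By (4.6) and (4.7), there is a constant $C'>0$ such that

$$\sqrt{nh}\ \overline WB_n=C'n^{1/8}\,\overline{\chi(U)}+o_P(1).$$

The function $\chi$ is bounded, even and centred, and $\mathrm E[U_1^2\chi(U_1)]>0$. Its Hermite rank is therefore two. For such a function and $\alpha_U<1/2$, Taqqu (1975) shows that $n^{\alpha_U}\overline{\chi(U)}/L(n)$ converges in law to a nonzero multiple of a Rosenblatt variable. Since $\alpha_U<1/8$, the sequence $\sqrt{nh}\,B_n$ is not bounded in probability. By Theorem 3.3, neither is $\sqrt{nh}\,\{\hat\sigma^2(x)-\sigma^2(x)\}$.
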